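# Short Proofs of Constant-Factor Online Rounding for Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattanzi, Panigrahi and Svensson (2026) showed that a fractional solution to metric facility location can be rounded online. Their rounding loses a constant factor deterministically for uniform opening costs, and a factor of $O(\log\log\Delta)$ in expectation for arbitrary opening costs, where $\Delta$ is the aspect ratio. We give simpler, self-contained proofs of both theorems. Apart from a standard bound on connection costs, each proof needs one short lemma. The second proof also improves $O(\log\log\Delta)$ to $10$, which answers an open question of that paper.

## 1 Introduction

In online facility location, the points of a metric space arrive over time. An algorithm clusters them by irrevocably opening facilities, and pays for the facilities and for the distance from each point to its nearest one (Meyerson, 2001). A common way to design such an algorithm is to maintain a fractional solution and round it online. This is particularly useful when several machine-learned predictions are available, because good fractional algorithms are known in that setting (Anand et al., 2022).

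Offline, rounding is easy. One gives each client a ball of constant fractional mass, selects disjoint balls in order of increasing radius, and lets the mass in each selected ball pay for one facility (Shmoys et al., 1997). Online, the balls shrink as mass arrives. Small balls then appear after large ones, and the same mass may be asked to pay many times. Lattanzi, Panigrahi and Svensson (2026), henceforth LPS, overcame this difficulty with a loss of $O(1)$ for uniform opening costs (their Theorem 2) and $O(\log\log\Delta)$ in general (their Theorem 9).

**Our Contributions.** We reprove both theorems with new algorithms that record how much of each vertex's mass has been spent and never spend it twice. The bound on the opening cost is then immediate. It remains only to show that a ball in need of a facility has enough unspent mass.

For uniform costs, LPS use three nested loops over three kinds of balls, and analyze them with four lemmas and a charging argument over predecessor balls. Our deterministic algorithm opens at most two facilities whenever a client is too far from the open ones. Its analysis checks one invariant, and it loses a factor of $12$.

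For arbitrary costs, LPS use critical balls, random level counters and three kinds of opening steps. Their analysis takes five lemmas, involving a tail bound and Wald's identity. Our algorithm draws one random number, and its analysis shows that certain subsets of $[0,1)$ are disjoint. It loses a factor of $10$, whereas LPS left open whether any constant is possible. Their $\Omega(\log\log\Delta)$ lower bound concerns only their own algorithm.

**Other Related Work.** To our knowledge, the proofs of LPS are the only earlier proofs of these theorems. We take from them the model, the notion of $\gamma$-consistency, and the idea of opening an extra facility in a smaller ball of lower mass before it is needed. Lemma 1, which we reprove, appears in their paper and is the filtering argument of Lin and Vitter (1992) and Shmoys et al. (1997).

Two other ingredients are known from different settings. The center of a smallest ball holding half of the mass is a familiar robust center, used for example by Filtser and Filtser (2024) in spatial voting. Maintaining an explicit distribution over integral solutions, and repairing it as the fractional solution changes, is standard in paging (Blum et al., 1999; Bansal et al., 2012).

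Among related rounding results, Buchbinder et al. (2025) lose a constant factor for dynamic facility location but allow facilities to close. Coester et al. (2026) give a constant-factor online rounding for laminar set cover. Our rounding proofs rely on no external result.

**Organization.** Section 2 sets up the model. Sections 3 and 4 treat uniform and arbitrary opening costs, and can be read independently. Section 5 derives the consequences for algorithms with predictions.

## 2 Preliminaries

**Online Facility Location.** At each time $t$, a new vertex of a metric space is revealed, together with its opening cost and its distances to earlier vertices. Let $V_t$ be the set of vertices revealed so far. Every vertex $v$ is both a client and a possible facility, with opening cost $c(v)\ge0$. The instance is *uniform* if $c\equiv1$. An algorithm maintains sets of open facilities $F_1\subseteq F_2\subseteq\cdots$ with $F_t\subseteq V_t$. Its cost at time $t$ is
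$$\mathsf{alg}_t=\sum_{u\in F_t}c(u)+\sum_{v\in V_t}d(v,F_t).$$

**Fractional solution.** At time $t$, a rounding algorithm also receives nonnegative vectors $x^t,y^t$ satisfying
$$\sum_{u\in V_t}x^t_{vu}=1\quad\text{and}\quad x^t_{vu}\le y^t_u\qquad\text{for all }u,v\in V_t.$$
The *mass* $y^t_u$ of each vertex is non-decreasing in $t$. The fractional connection cost of $v$ and the total fractional cost are
$$C_t(v)=\sum_{u\in V_t}d(v,u)\,x^t_{vu},\qquad \alpha_t=\sum_{u\in V_t}c(u)\,y^t_u+\sum_{v\in V_t}C_t(v).$$
As in LPS, the input does not depend on the random choices of the rounding algorithm.

**Additional notation.** At time $t$, let $B(v,R)=\{u\in V_t:d(u,v)\le R\}$ for $v\in V_t$ and $R\ge 0$. For a vector $z$ and a set $S$, let $z(S)=\sum_{u\in S}z_u$. We write $\operatorname{diam}(S)$ for the diameter of $S$, and $d(S,F)$ for the least distance between a vertex of $S$ and a vertex of $F$. Distances to the empty set are infinite.

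**$\gamma$-Consistent Rounding.** Let $R_t(v)$ be the least radius $R$ with $y^t(B(v,R))\ge1/2$. It exists because $V_t$ is finite and $y^t(V_t)\ge1$. The set $F_t$ is *$\gamma$-consistent* if $d(v,F_t)\le\gamma R_t(v)$ for every $v\in V_t$.

**Lemma 1.** *If $F_t$ is $\gamma$-consistent, then $d(v,F_t)\le2\gamma\,C_t(v)$ for every $v\in V_t$.*

*Proof.* The vertices at distance less than $R_t(v)$ from $v$ have total mass less than $1/2$. Since $x^t_{vu}\le y^t_u$, more than half of the assignment of $v$ goes to distance at least $R_t(v)$. Hence $R_t(v)\le2C_t(v)$. $\square$

## 3 The Deterministic Algorithm for Uniform Opening Costs

The result of this section implies Theorem 2 of LPS.

**Theorem 2.** *For uniform instances, there is a deterministic online rounding algorithm such that, at every time $t$, the set $F_t$ is $6$-consistent and $|F_t|\le8\,y^t(V_t)$. In particular, $\mathsf{alg}_t\le12\,\alpha_t$.*

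**The Algorithm.** Let $F$ be the current set of open facilities, initially empty. Each vertex $u$ has a *spent mass* $z_u\le y^t_u$, which is $0$ when $u$ arrives. The algorithm keeps a facility near every set in which much mass has been spent:
$$z(S)\ge1/4\quad\Longrightarrow\quad d(S,F)\le\operatorname{diam}(S)\qquad\text{for all }S\subseteq V_t.\tag{I}$$
Spending mass in a ball can violate (I). A facility at the center of the ball repairs the violated sets of large diameter. The violated sets of small diameter will all intersect one another, and one more facility repairs them all.

> **Algorithm 1 (time $t$).** For each $v\in V_t$ in order of arrival, let $R=R_t(v)$ and $A=B(v,2R)$. If $d(v,F)>6R$, perform the following *update*.
>
> 1. Increase $z$ on $B(v,R)$ by a total of $1/4$, keeping $z\le y^t$.
> 2. Choose a ball $B(w,\rho)$ of least radius such that $z(A\cap B(w,\rho))\ge1/4$.
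> 3. Open facilities at $v$ and $w$.

**Analysis.** The invariant both guarantees that there is mass to spend and limits the repair needed afterwards.

**Lemma 3.** *If (I) holds before an update, then the update can be carried out, and (I) holds after it.*

*Proof.* Before the update we have $z(A)<1/4$, since otherwise (I) would give
$$d(v,F)\le2R+d(A,F)\le 2R+\operatorname{diam}(A)\le6R.$$
As $y^t(B(v,R))\ge1/2$, Step 1 is possible. From now on, $z$ denotes the vector after Step 1. Then $z(A)<1/2$, and Step 2 is possible because $B(v,R)$ is a candidate.

Consider a set $S$ with $z(S)\ge1/4$, and let $D=\operatorname{diam}(S)$. If $S$ is disjoint from $B(v,R)$, then $z(S)$ has not changed, so $S$ still satisfies (I). Otherwise, fix $s\in S\cap B(v,R)$.

- If $D\ge R$, then the facility $v$ is within distance $D$ of $s$.
- If $D<R$, then $S\subseteq A\cap B(s,D)$. Thus $B(s,D)$ is a candidate in Step 2, and $\rho\le D$. The sets $S$ and $A\cap B(w,\rho)$ both lie in $A$ and both have spent mass at least $1/4$. Since $z(A)<1/2$, they share a vertex. This vertex of $S$ is within distance $\rho\le D$ of the facility $w$. $\square$

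*Proof of Theorem 2.* Initially (I) holds vacuously. Arrivals preserve it, because adding a new vertex to a set $S$ does not change $z(S)$, increase $d(S,F)$, or decrease $\operatorname{diam}(S)$. The bound $z\le y^t$ also persists, because masses never decrease. By Lemma 3, the algorithm is therefore well defined.

Once $v$ has been processed at time $t$, we have $d(v,F)\le6R_t(v)$, so $F_t$ is $6$-consistent. Each update opens at most two facilities and spends mass $1/4$, so $|F_t|\le8z(V_t)\le8y^t(V_t)$. Lemma 1 now gives $\mathsf{alg}_t\le12\alpha_t$. $\square$

*Remark.* LPS also state separate factors of $36$ for opening and $8$ for connection (their Theorems 7 and 8). To obtain these, run Algorithm 1 with $2y^t$ in place of $y^t$. The radius used for $v$ is then the least one enclosing $y^t$-mass at least $1/4$, which is at most $\frac43C_t(v)$ by the argument of Lemma 1. The resulting factors are $16$ and $8$.

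## 4 The Randomized Algorithm for Arbitrary Opening Costs

The next result strengthens Theorem 9 of LPS.

**Theorem 4.** *For arbitrary opening costs, there is a randomized online rounding algorithm such that, at every time $t$, the set $F_t$ is always $5$-consistent and $\Pr[u\in F_t]\le2y^t_u$ for every $u\in V_t$. In particular, $\mathbb E[\mathsf{alg}_t]\le10\,\alpha_t$.*

**The Algorithm.** We deterministically maintain one integral solution for each *label* in $[0,1)$, and follow the solution of a random label. Each vertex $u$ holds a set $L_u\subseteq[0,1)$, consisting of the labels of the solutions in which $u$ is open. This set is empty when $u$ arrives, only grows, and is always a finite union of half-open intervals. Its total length must respect the *capacity* of $u$:
$$|L_u|\le2y^t_u.$$
At the outset, the algorithm draws one label $\theta$ uniformly from $[0,1)$.

> **Algorithm 2 (time $t$).** For each $v\in V_t$ in order of arrival, let $R=R_t(v)$ and perform the following *update*.
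>
> 1. Let $M$ be the set of labels held by no vertex of $B(v,5R)$.
> 2. Give each label in $M$ to exactly one vertex of $B(v,R)$, respecting the capacities.
> 3. Open a facility at every vertex that holds $\theta$.

In Step 2, we cut $M$ from left to right and fill the vertices of $B(v,R)$ to capacity, in order of arrival, until $M$ is used up.

**Analysis.** We need only show that there is enough spare capacity. The reason is that a ball with a missing label has wasted no capacity on duplicates.

**Lemma 5.** *Step 2 can always be carried out.*

*Proof.* Consider an update for $B=B(v,R)$ with $M\neq\emptyset$, and assume inductively that all earlier updates succeeded. We claim that, before this update, the sets $L_u$ for $u\in B$ are pairwise disjoint.

Suppose that distinct vertices $p,q\in B$ hold a common label. They received it in different updates. Say $q$ received it later, in the update for a ball $B(v',R')$. Then $d(q,v')\le R'$. Also $d(p,v')>5R'$, because that update found the label missing although $p$ already held it. Hence
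$$4R'<d(p,q)\le2R.$$
After that update, *every* label was held by some vertex within distance $5R'$ of $v'$. The distance from $v$ to any such vertex is at most
$$d(v,q)+d(q,v')+5R'\le R+6R'\le4R.$$
Labels are never taken away, so $M=\emptyset$. This contradiction proves the claim.

The sets $L_u$ for $u\in B$ are also disjoint from $M$, by the definition of $M$. Since $y^t(B)\ge1/2$, we obtain
$$|M|\le1-\sum_{u\in B}|L_u|\le\sum_{u\in B}\bigl(2y^t_u-|L_u|\bigr).$$
The terms on the right are the spare capacities in $B$, and they are nonnegative because masses never decrease. Thus all of $M$ fits. $\square$

*Proof of Theorem 4.* After the update for $v$ at time $t$, every label is held by a vertex within distance $5R_t(v)$ of $v$. Hence $F_t$ is $5$-consistent for every value of $\theta$. The sets $L_u$ do not depend on $\theta$, so at the end of time $t$,
$$\Pr[u\in F_t]=\Pr[\theta\in L_u]=|L_u|\le2y^t_u.$$
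Together with Lemma 1, this gives
$$\mathbb E[\mathsf{alg}_t]\le2\sum_{u\in V_t}c(u)\,y^t_u+10\sum_{v\in V_t}C_t(v)\le10\,\alpha_t.\qquad\square$$

*Remark.* Both algorithms use polynomially many arithmetic operations. Algorithm 1 never tests (I), and examines at most $t^2$ balls per update. An update of Algorithm 2 creates at most $t$ new cut points in $[0,1)$, so there are $O(t^3)$ cut points by time $t$. Both connection bounds hold for each client at each time. They therefore also apply when the integral and fractional assignments of a client are fixed on its arrival.

## 5 Application to Learning-Augmented Facility Location

In the multiple predictions setting, every online step comes with $k$ feasible suggestions for the fractional solution. Let $\mathsf{dynamic}_t$ be the least cost of a solution consistent with at least one suggestion in each of the first $t$ steps, and let $\mathsf{opt}_t$ be the optimal cost on $V_t$. We use the following result, in the form given as Theorem 10 of LPS.

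**Theorem 6 (Anand et al., 2022, Theorem 7.1).** *Given $k$ suggestions per step, one can maintain online a fractional facility location solution whose cost at time $t$ is*
$$O\!\left(\min\left\{\log(k+1)\,\mathsf{dynamic}_t,\ \frac{\log t}{\log\log t}\,\mathsf{opt}_t\right\}\right).$$

**Theorem 7.** *An integral online algorithm achieves the bound of Theorem 6, deterministically for uniform opening costs and in expectation for arbitrary opening costs.*

*Proof.* Run the fractional algorithm, which does not see the rounding decisions, and apply Theorem 2 or Theorem 4 to its output. $\square$

This recovers Theorem 11 of LPS. It also removes the factor $\log\log\Delta$ from their Theorem 12, and makes the combiner algorithm in their proof unnecessary.

## Conclusions and Future Work

Tracking spent mass gives short proofs that fractional facility location can be rounded online with constant loss, for both uniform and arbitrary opening costs. We have not optimized the constants, and it would be interesting to know the best possible ones. We also leave open the best loss achievable deterministically for arbitrary opening costs.

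## References

Keerti Anand, Rong Ge, Amit Kumar, and Debmalya Panigrahi. Online algorithms with multiple predictions. In *ICML*, 2022. arXiv:2205.03921.

Nikhil Bansal, Niv Buchbinder, and Joseph Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM*, 59(4), 2012.

Avrim Blum, Carl Burch, and Adam Kalai. Finely-competitive paging. In *FOCS*, 1999.

Niv Buchbinder, Roie Levin, and Yue Yang. Competitively consistent clustering. In *ICML*, 2025. arXiv:2508.10800.

Christian Coester, Alexa Tudose, and Alexander Turoczy. Learning-augmented online minimization with dual predictions. In *ICML*, 2026. arXiv:2606.05380.

Arnold Filtser and Omrit Filtser. Plurality in spatial voting games with constant $\beta$. *Discrete & Computational Geometry*, 2024. arXiv:2005.04799.

Silvio Lattanzi, Debmalya Panigrahi, and Ola Svensson. Online rounding and learning augmented algorithms for facility location. In *ICLR*, 2026.

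Jyh-Han Lin and Jeffrey Scott Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *STOC*, 1992.

Adam Meyerson. Online facility location. In *FOCS*, 2001.

David B. Shmoys, Éva Tardos, and Karen Aardal. Approximation algorithms for facility location problems. In *STOC*, 1997.
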